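# No Decoding Order Can Replace Diffusion: Computational Separations from the Order of Information Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive models, masked diffusion and Gaussian diffusion have the same optimal loss on discrete data, namely its entropy. They differ in whether this value can be reached efficiently. A masked or autoregressive model may choose the order in which it generates tokens, and in known examples a good order removes the advantage of continuous noise. We show that this fails in general. Assuming one-way functions, we construct distributions on $n$ tokens that Gaussian diffusion models in polynomial time to relative entropy $O(1/n)$, while every polynomial-size autoregressive model loses $\Omega(n)$ nats, even if it chooses each position adaptively. The denoising separation holds for every tokenwise corruption other than masking, and one-way functions are necessary for it. We then show that the set of noise channels at which a distribution can be denoised efficiently may be any closed set containing the two trivial channels. Thus every corruption process other than masking has data on which it succeeds while all other tokenwise channels and all decoding orders fail.

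## 1 Introduction

Discrete data can be generated by reversing Gaussian noise on an embedding [1], by reversing random substitution or masking [2, 3], or one token at a time. The likelihood-weighted objectives of these methods share a floor, the entropy of the data, which does not depend on the corruption [4, 5]. With unlimited data and computation, none of the methods is better than another.

With limited computation, however, the choice matters. Spin-glass calculations predict different thresholds for Gaussian diffusion and for random-order autoregression [6], and continuous diffusion outperforms masking on random constraint satisfaction problems [7]. Much of this difference can be attributed to the random order. Adaptive unmasking avoids hard prediction problems [8], and for random XORSAT a suitable order provably samples beyond the threshold predicted for Gaussian diffusion [7]. These results leave a basic question open. If a distribution has an efficient Gaussian diffusion model, must it have an efficient autoregressive model in *some* order, possibly chosen during generation?

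Our main result answers this negatively. If one-way functions exist, there are distributions $P_n$ and an efficient Gaussian diffusion model $Q_{\rm diff}$ such that

$$
\mathrm{KL}(P_n\|Q_{\rm diff})=O(1/n),\qquad \mathrm{KL}(P_n\|Q)\ge cn \tag{1.1}
$$

for every efficient adaptive-order model $Q$. The samples of $Q$ can also be distinguished from the data efficiently. This holds over every finite alphabet, including the binary one.

The mechanism is that a corruption determines the order in which different parts of the data become visible. We store a short key and a long pseudorandom string derived from it on the *same* coordinates. Along the diffusion the key appears first, after which the string is easy to compute. Under any adaptive reading of exact tokens, a constant fraction of the string appears first, and the model pays for that fraction as if it were random.

The construction also determines how the difficulty of denoising can vary with the noise. Let $\mathcal E_W$ denote the denoising loss above the floor at a channel $W$. For any closed set $E$ of channels containing the two trivial ones, we find a single sequence of distributions whose best efficient denoisers satisfy

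$$
\mathcal E_W=o(1)\quad(W\in E),\qquad \mathcal E_W=\Omega(n)\quad(W\notin E). \tag{1.2}
$$

Section 2 fixes the models. Section 3 constructs the data and its denoiser. Section 4 proves Eq. (1.1) and shows that its hypotheses are necessary. Section 5 proves Eq. (1.2), and Section 6 discusses earlier work and limitations.

## 2 From Denoising Loss to Computational Excess

This section introduces (i) a common description of tokenwise corruptions, (ii) the part of the loss that depends on the model, and (iii) the efficient models that we compare.

### 2.1 Channels and corruption processes

Fix the alphabet $\Sigma=\mathbb Z_q$ with $q\ge2$. Let $\Delta$ be its probability simplex, with vertices $e_x$ and uniform distribution $\pi$. The output of a channel $W$ on $\Sigma$ is summarized without loss by its normalized likelihood vector $\ell\in\Delta$. We identify $W$ with the law $\mu_W$ of $\ell$ under a uniform input [9]. This law has mean $\pi$, and on input $x$ the output has law $q\,\ell(x)\,\mu_W(d\ell)$. Under weak convergence the channels form a compact metrizable space.

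The *blank* channel always outputs $\pi$, and the *perfect* channel outputs $e_x$. The *masking channel* with parameter $\alpha\in[0,1]$ is perfect with probability $\alpha$ and blank otherwise. Two channels are *comparable* if one is a degradation of the other, that is, obtained by further random processing. A *corruption process* is a continuous path of pairwise comparable channels joining the perfect and blank channels. Channels act independently on the letters of a string.

### 2.2 The floor and the excess

Let $X\sim P_n$ take values in $\Sigma^n$, and let $Y=(\ell_1,\dots,\ell_n)$ be its output under $W$. A denoiser $D$ predicts vectors $D_i(Y)\in\Delta$. With $\bar e_i=\mathbb E[e_{X_i}\mid Y]$, its loss splits orthogonally [10, 4]:

$$
\sum_i\mathbb E\|D_i-e_{X_i}\|^2
=\underbrace{\sum_i\mathbb E\|\bar e_i-e_{X_i}\|^2}_{\mathrm{Floor}_W}
+\underbrace{\sum_i\mathbb E\|D_i-\bar e_i\|^2}_{\mathcal E_W(D)} . \tag{2.1}
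$$

The identity holds separately for each $i$. We bound the excess by comparing losses, and never need to compute the true posterior.

### 2.3 Efficient models

*Efficient* means computed by a family of polynomial-size Boolean circuits. Denoisers read their inputs to finite precision, and samplers may have total variation error $2^{-n}$. One-way functions are understood to be secure against such circuits. By [11], their existence gives efficient pseudorandom generators of any polynomial stretch, whose output no efficient test distinguishes from uniform with non-negligible advantage. Reducing long blocks of bits modulo $q$ gives generators with output in $\Sigma$.

An *adaptive-order model* maps the positions and letters generated so far to an unused position and a rational probability vector for its letter. Each $x\in\Sigma^n$ determines one complete run, and $Q(x)$ is the product of the probabilities along that run. This class contains all fixed orders. It also contains masked diffusion with any deterministic unmasking rule [12], including rules based on the model's confidence and rules that unmask several tokens independently in one step.

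## 3 The Order in Which Information Appears

The construction has three steps: (1) we describe a channel by the information it carries about rare biased letters, (2) we convert these quantities into sharp thresholds for reading messages, and (3) we link two such messages through a pseudorandom generator.

### 3.1 The signature of a channel

For $p$ in the interior of $\Delta$, let $pW$ be the output law for input law $p$, and define

$$
\sigma_W(p)=\mathrm{KL}(pW\|\pi W)=\int q\langle p,\ell\rangle\log\big(q\langle p,\ell\rangle\big)\,\mu_W(d\ell).
$$

This quantity is continuous in $W$ and $p$, and degradation cannot increase it. For the masking channel it equals $\alpha\,\mathrm{KL}(p\|\pi)$.

**Lemma 3.1 (The signature determines the channel).** *If $\sigma_W=\sigma_V$, then $W=V$.*

*Proof.* For $h$ with zero coordinate sum and small $s$,

$$
\sigma_W(\pi+sh)=\sum_{j\ge2}\frac{(-qs)^j}{j(j-1)}\int\langle h,\ell\rangle^j\,\mu_W(d\ell).
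$$

The first moment of $\langle h,\ell\rangle$ is zero, so the signature determines all moments of this bounded variable and hence its law. The Cramér–Wold theorem then determines $\mu_W$. ∎

### 3.2 Codes with prescribed thresholds

A *code* is a kernel $\Gamma(\cdot\mid v)$ from message tuples $v=(v_1,\dots,v_F)$, with $v_f\in\Sigma^{2r}$, to strings in $\Sigma^k$.

- A channel *reads* $v_f$ with error $\eta$ if some function of its output equals $v_f$ with probability at least $1-\eta$, for every $v$.
- A channel *hides* $v_f$ with error $\eta$ if, for every $v$ and every position $i$, changing $v_f$ alone changes the joint law of the output and the $i$-th input letter by at most $\eta$ in total variation.

A *reader* is a deterministic decision tree, of unrestricted size, that observes $k_0$ distinct letters exactly. Its *transcript* lists the positions and letters observed.

**Lemma 3.2 (Threshold code).** *Fix rational interior points $p_1,\dots,p_F\in\Delta$, thresholds $\theta_f>0$, a margin $\gamma>0$ and $\alpha\in(0,1)$. There is an integer $C_1\ge2F$ such that for all large $r$, with $k=C_1r$, $k_0=\lceil\alpha k\rceil$ and $\eta=q^{-4r}$, some code has the following properties.*

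1. *It is a table of at most $q^{2k}$ rational probabilities, each having $O(k)$ bits and each at least $e^{-O(k)}$.*
2. *Every $W$ with $\sigma_W(p_f)\ge\theta_f+\gamma$ reads $v_f$ with error $\eta$.*
3. *Every $W$ with $\sigma_W(p_f)\le\theta_f-\gamma$ hides $v_f$ with error $\eta$.*
4. *Suppose $F=2$, $\alpha\,\mathrm{KL}(p_1\|\pi)\le\theta_1-\gamma$ and $\alpha\,\mathrm{KL}(p_2\|\pi)\ge\theta_2+\gamma$. Then changing $v_1$ alone changes the transcript law of any reader by at most $\eta$.*
5. *Under the hypotheses of (4), each transcript can be assigned a list of at most $q^{r/2}$ messages such that a uniformly random $v_2$ belongs to the list with probability $1-o(1)$, uniformly over readers and over $v_1$.*

The proof is in Appendix A. Each message selects a sparse set of positions and biases their letters toward $p_f$. The sets rarely overlap, so the messages share coordinates but have separate thresholds.

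### 3.3 The data distribution

A *gadget* is a code $\Gamma(\cdot\mid a,b)$ with two messages, for which $r$ and the length $k$ are $\Theta(\log n)$ and all probabilities are at least $n^{-O(1)}$. We require efficient sampling and efficient exact evaluation of $\sum_x\Gamma(x\mid a,b)\prod_i\ell_i(x_i)$ at rational arguments. Only two values of $a$ will be used, and we call them $0$ and $1$. Put

$$
N=q^{2r},\qquad m=\lfloor n/(k+r)\rfloor,\qquad d=\lfloor\sqrt m\rfloor ,
$$

so that $rm=\Theta(n)$.

Choose $H\in\mathbb F_2^{d\times m}$ so that every nontrivial combination of its rows has weight greater than $m/3$. A random matrix works for large $m$, by Hoeffding's inequality and a union bound. If $a\in\{0,1\}^m$ is uniform, then the *key* $K=Ha$ is uniform. Given $K$, any $\lfloor m/3\rfloor$ bits of $a$ are still independent and uniform.

Let $G:\{0,1\}^d\to(\Sigma^{2r})^m$ be a pseudorandom generator. Call the last $r$ letters in each of its $m$ groups *check letters*. After permuting the output coordinates, we may assume that

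$$
\text{two outputs that agree on all check letters differ in fewer than }3d\text{ letters.} \tag{3.1}
$$

Indeed, under a random permutation a given pair violates this with probability at most $2^{-3d}$, and there are at most $2^{2d}$ pairs.

To sample $P_n$, draw $a\in\{0,1\}^m$ uniformly and set the *pad* $z=G(Ha)$. Then generate $m$ conditionally independent blocks $(x_j,w_j)$:

$$
w_j\sim\mathrm{Unif}(\Sigma^r),\qquad x_j\sim\Gamma\big(\cdot\mid a_j,\ b_j\big),\qquad b_j=z_j+(w_j,0^r). \tag{3.2}
$$

Any remaining letters are zero. We write $B(\cdot\mid a_j,z_j)$ for the law of one block. The distribution $P_n$ is efficiently samplable.

### 3.4 Efficient denoising

**Proposition 3.3 (Two tractable regimes).** *For every $C>0$ there is an efficient denoiser $D$, independent of $W$, such that*

$$
\mathcal E_W(D)\le O(n^2N\eta)+n^{-C-1}
$$

*whenever $W$ reads $a$ or hides $b$ with error $\eta$.*

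*Proof.* For a block output $y$ and $\zeta\in\Sigma^{2r}$, let $\Pi(\zeta,y)$ be the posterior marginals under the prior $\frac12B(\cdot\mid0,\zeta)+\frac12B(\cdot\mid1,\zeta)$. Let $\hat a_j$ be the most likely value of $a_j$ given the output $y_j$ of block $j$, under the uniform prior on $(a_j,z_j)$. The denoiser computes $\hat z=G(H\hat a)$ and returns $\Pi(\hat z_j,y_j)$ on block $j$.

Every block likelihood is at least $n^{-O(1)}$, because $\sum_x\prod_i\ell_i(x_i)=1$. Hence $O(\log n)$ bits of precision suffice to make the rounding loss at most $n^{-C-1}$. They also suffice to choose $\hat a_j$ within a factor two of the maximal likelihood. The loss on one letter is bounded and Lipschitz in the prediction, which we use in both cases below.

Suppose first that $W$ reads $a$. Under the uniform prior, $\hat a_j$ errs with probability at most $2\eta$. For any fixed $(a_j,z_j)$ it therefore errs with probability at most $4N\eta$, so

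$$
\mathbb P(\hat a\ne a)\le4mN\eta. \tag{3.3}
$$

The optimal predictor that is told $a$ acts blockwise and has loss at most the floor. Each marginal in $\Pi(z_j,y_j)$ differs from its prediction, in total variation, by at most the posterior weight of the wrong bit. If $\beta_0,\beta_1$ are the output densities for the two bits, this weight has mean

$$
\int\frac{\beta_0\beta_1}{\beta_0+\beta_1}\le\int\min(\beta_0,\beta_1)\le2\eta .
$$

The bound follows from Eq. (2.1).

Suppose next that $W$ hides $b$. Let $P^0$ be the distribution (3.2) with $z=0$, and fix a position $i$ in block $j$. Conditioning on $w_j$ shows that the laws of $(X_i,y_j)$ under $B(\cdot\mid a_j,\zeta)$ and $B(\cdot\mid a_j,0)$ are within $\eta$. If two joint laws are within $\eta$ in total variation, their conditional laws are within $4\eta$ in expected $\ell^1$ distance. Summing over $\zeta$ gives

$$
\mathbb E_{P^0}\max_\zeta\|\Pi_i(\zeta,y_j)-\Pi_i(0,y_j)\|_1\le4N\eta .
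$$

The blocks are independent under $P^0$, so $\Pi_i(0,y_j)$ is optimal there. Thus $D_i$ has excess $O(N\eta)$ under $P^0$, whichever pad it computes. Finally, the laws of $(X_i,Y)$ under $P_n$ and $P^0$ are within $m\eta$. Passing to $P_n$ changes both the loss and the floor of letter $i$ by $O(m\eta)$. Summing over $i$ completes the proof. ∎

## 4 Diffusion Against Adaptive Decoding Orders

Proposition 3.3 shows that denoising is easy if the key becomes readable before the pad becomes visible. We now arrange this along a chosen corruption, and force the opposite order on every sequential model.

### 4.1 The separation

**Theorem 4.1 (No order suffices).** *Assume that one-way functions exist. Let $V$ be any channel that is not a masking channel, and let $C>0$. There are efficiently samplable distributions $P_n$ on $\Sigma^n$ and a constant $c>0$ with the following properties for all large $n$.*

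*(a) One efficient denoiser satisfies $\mathcal E_W(D)\le n^{-C}$ for all $W$ comparable to $V$, and hence along every corruption process through $V$.*

*(b) For every efficient adaptive-order model $Q$, an efficient test accepts a sample of $P_n$ with probability $1-o(1)$ and a sample of $Q$ with probability at most $e^{-2cn}$. In particular, $\mathrm{TV}(P_n,Q)\to1$ and $\mathrm{KL}(P_n\|Q)\ge cn$.*

*Proof.* For $p\neq\pi$, the ratio $\sigma_V(p)/\mathrm{KL}(p\|\pi)$ lies in $[0,1]$. By Lemma 3.1 it is not constant, since $V$ is not masking. Choose rational interior $p_1,p_2$ and $\alpha\in(0,1)$ with

$$
\sigma_V(p_1)>\alpha\,\mathrm{KL}(p_1\|\pi),\qquad \sigma_V(p_2)<\alpha\,\mathrm{KL}(p_2\|\pi).
$$

Let $\theta_f$ be the midpoint of the two sides of the $f$-th inequality, and let $\gamma$ be half the smaller gap. Apply Lemma 3.2 with $r=\lceil(C+3)\log_qn\rceil$. Use the resulting code as the gadget, with $v_1=a$ and $v_2=b$.

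Every channel that degrades to $V$ reads $a$, and every degradation of $V$ hides $b$. Since $N\eta=q^{-2r}$, Proposition 3.3 gives (a).

For (b), run the model on a data string, supplying the true letter at each position it selects. Gadget $j$ *opens* when $k_0$ letters of $x_j$ have been read. Stop when $\lceil m/4\rceil$ gadgets have opened. Let $T$ be the transcript at that time and $Q(T)$ the product of the model's probabilities along it, so that $\sum_TQ(T)=1$.

We compare three experiments. Each uses Eq. (3.2) with uniform $a$. The pad is

- $z=G(Ha)$ in the *real* experiment;
- $z=G(K')$, with $K'$ uniform and independent of $a$, in the *decoupled* experiment;
- uniform and independent of $a$ in the *ideal* experiment.

*Step 1. The real and decoupled laws of $(z,T)$ are within $2m\eta$.* Fix $a,z,w$. Modify gadget $j$ so that it answers its first $k_0$ queries as though $a_j=0$. It answers later queries from the conditional law under the true $a_j$, given its earlier answers. This law exists because the gadget has full support.

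Once the randomness of the other gadgets is fixed, the model acts on gadget $j$ as a reader until that gadget opens. By Lemma 3.2(4), modifying all gadgets one at a time changes the law of $T$ by at most $m\eta$.

In the modified experiments, $a_j$ is consulted only after gadget $j$ opens. At most $\lceil m/4\rceil\le m/3$ bits are therefore consulted. Given the generator's seed, these adaptively selected bits are independent and uniform in both experiments. The two modified laws of $(z,T)$ coincide, which proves the claim.

*Step 2. In the ideal experiment, $T$ confines the pad to a small set.* Here $b_j$ is uniform and independent of $a$, $w$ and the other blocks. Continue the run to its end and apply Lemma 3.2(5) to the first $k_0$ queries of each gadget. By Markov's inequality, with probability $1-o(1)$ at most $m/20$ of the messages $b_j$ miss their lists.

The lists of the opened gadgets are functions of $T$, and $b_j$ and $z_j$ have the same check letters. Let $Z(T)$ consist of the pads whose check letters agree with some listed message in at least $m/5$ opened gadgets. Then $z\in Z(T)$ with probability $1-o(1)$. Each list allows at most a fraction $q^{-r/2}$ of the possible check strings, so

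$$
|Z(T)|\le2^m\,q^{2rm}\,q^{-rm/10}.
$$

Let $R(T\mid z)$ be the probability of $T$ given $z$ in the ideal experiment. It factors over blocks and is efficiently computable. Put $\kappa=q^{\lfloor rm/20\rfloor}$ and consider the event

$$
\kappa\,Q(T)\le R(T\mid z). \tag{4.1}
$$

The ideal probability that $z\in Z(T)$ and (4.1) fails is at most

$$
\sum_T\sum_{z\in Z(T)}q^{-2rm}\,\kappa\,Q(T)\le2^mq^{-rm/20}=o(1).
$$

Thus (4.1) holds with probability $1-o(1)$.

*Step 3. Return to the real experiment.* Given $z$, an efficient procedure can draw $a$ and the blocks, run the model, and check (4.1). By pseudorandomness, (4.1) holds with probability $1-o(1)$ in the decoupled experiment. By Step 1, the same is true in the real one.

On input $x$, the test computes $T$, computes $\hat a$ as in Proposition 3.3 for the perfect channel, and checks (4.1) with $z=G(H\hat a)$. The perfect channel reads $a$, so Eq. (3.3) shows that the test accepts $P_n$ with probability $1-o(1)$. Its acceptance probability under $Q$ is at most

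$$
\sum_{K}\sum_TQ(T)\,\mathbf 1\{\kappa Q(T)\le R(T\mid G(K))\}\le2^d/\kappa\le e^{-2cn}
$$

for a suitable $c>0$. Data processing gives $\mathrm{KL}(P_n\|Q)\ge(1-o(1))\,2cn-\log2$. ∎

Suppose the order also depends on a random seed $\omega$ that is independent of the data. Hardwiring the best seed shows that $\mathrm{KL}(P_n\|Q_\omega)\ge cn$ for every $\omega$. The order-averaged objective $\mathbb E[-\log Q_\omega(X)]$ therefore also exceeds the entropy by $cn$.

### 4.2 Gaussian corruption

**Corollary 4.2 (An efficient Gaussian model).** *Assume that one-way functions exist. There are distributions satisfying Theorem 4.1(b) for which a Gaussian diffusion model, with an efficient denoiser and $O(n^2\log n)$ Euler steps, has negative evidence lower bound within $O(1/n)$ of the entropy. In particular, $\mathrm{KL}(P_n\|Q_{\rm diff})=O(1/n)$.*

*Proof.* We use the standard martingale argument [13, 14]. Observe $Y_{t,i}=t\,e_{X_i}+Z_{t,i}$, where the $Z_{\cdot,i}$ are independent Brownian motions in $\mathbb R^q$. Then $\ell_i(x)\propto\exp Y_{t,i}(x)$. These channels are pairwise comparable, and the one at $t=1$ is not masking. Apply Theorem 4.1 to it with $C=2$.

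In its own filtration, $Y_t$ is a diffusion whose drift is the posterior mean $\bar e_t$, which is a martingale. The model uses the drift $D(Y_{t_j})$ on $[t_j,t_{j+1})$, with step $h=n^{-2}$, until time $\tau=\lceil12\log n\rceil$. By Girsanov's theorem and orthogonality, the relative entropy between the path laws is

$$
\frac12\sum_j\int_{t_j}^{t_{j+1}}\big[\mathcal E_{t_j}(D)+\mathrm{Floor}_{t_j}-\mathrm{Floor}_t\big]\,dt
\le\frac{\tau n^{-2}+hn}{2}.
$$

The model finally draws letter $i$ from $\ell_i$. Since $\log(1+u)\le\sqrt u$, this adds at most

$$
\sum_i\mathbb E[-\log\ell_i(X_i)]\le n(q-1)e^{-\tau/4}.
$$

The sum of the two terms is $O(1/n)$. It bounds the relative entropy between the joint laws of $X$ and the grid values of $Y$, which is the negative evidence lower bound minus the entropy. ∎

### 4.3 Necessity of the hypotheses

**Proposition 4.3 (Converse).** *Suppose efficiently samplable distributions satisfy (a) and (b) of Theorem 4.1 for some channel $V$, with $C=4$. Then $V$ is not masking, and one-way functions exist.*

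*Proof.* If $V$ were masking, (a) would hold for all masking channels. At $\alpha=j/n$, exactly $j$ letters are revealed with probability at least $1/(n+1)$. In a uniformly random order, the next-letter prediction of $D$ thus has expected squared error at most $(n+1)n^{-4}$ at every step. The expected total variation errors sum to $O(n^{-1/2})$. Some fixed order does at least as well, contradicting (b).

For the second claim we use the theorem of Impagliazzo and Luby [15]. It states that one-way functions exist if some efficient $f$ is *distributionally one-way*. This means that, for a fixed inverse polynomial and every efficient randomized $I$, the laws of $(\omega,f(\omega))$ and $(I(f(\omega)),f(\omega))$ are at least that far apart in total variation for all large $n$.

Let $f$ map the sampler's coins and a uniform index $i$ to $(i,X_1,\dots,X_{i-1})$. If $f$ is not distributionally one-way, some inverter has error at most $n^{-3}$ for infinitely many $n$. It gives a sampler for the next letter whose expected total variation errors sum to $O(n^{-2})$. Empirical frequencies from $n^4$ runs add expected error $O(n^{-2})$ per letter. Fixing the coins gives a left-to-right model with $\mathrm{TV}(P_n,Q)=O(1/n)$ for these $n$, contradicting (b). ∎

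## 5 Consequences for the Choice of Corruption

With more messages, the same construction confines computational hardness to a neighbourhood of any nontrivial channel. Taking products then prescribes the whole tractable set.

### 5.1 Hardness at a single channel

Let $\varphi(W)=\int(1-\|\ell\|^2)\,\mu_W(d\ell)$ be the floor for one uniform letter. It is continuous, and it is positive unless $W$ is perfect.

**Proposition 5.1 (A visible pad with a hidden key).** *For the distribution (3.2), every efficient denoiser satisfies*

$$
\mathcal E_W(D)\ge rm\,\big(\varphi(W)-o(1)\big),
$$

*uniformly over channels $W$ that hide $a$ and read $b$ with error $\eta\le n^{-3}$.*

*Proof.* The excess of every letter is nonnegative, so it suffices to consider the $rm$ letters of $w$.

An unrestricted predictor decodes every $b_j$, finds a key whose pad has the same check letters as $b$, and subtracts that pad. If decoding succeeds, (3.1) shows that fewer than $3d$ letters of $w$ are wrong. The floor on these letters is therefore at most $6d+2nm\eta=o(n)$.

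Now consider an efficient denoiser. Replace every $a_j$ in Eq. (3.2) by $0$, keeping the pad. This changes the law of $(w,Y)$ by at most $m\eta$. Next replace the pad by a uniform string. This changes the mean loss per letter by $o(1)$, since otherwise the denoiser would yield a test for $G$. The test need not sample $W$ efficiently: draw one channel output for each position and each possible input letter, and hardwire a table that preserves its advantage. The argument applies to any sequence $W_n$, which gives uniformity.

With a uniform pad, $w$ is independent of all gadget outputs. Each of its letters then costs at least $\varphi(W)$. Subtracting the floor proves the claim. ∎

### 5.2 The tractable set is arbitrary

**Lemma 5.2 (Isolating a channel).** *Let $E$ be a closed set containing the blank channel, let $W_0\notin E$, and let $C'>0$. There are a neighbourhood $U$ of $W_0$ and a gadget with $N\le n$ such that, with error $n^{-C'}$ for large $n$,*

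- *every $W\in E$ reads $a$ or hides $b$;*
- *every $W\in U$ hides $a$ and reads $b$.*

*The exponents in the gadget's polynomial circuit bounds are absolute constants.*

The proof is in Appendix B.

**Theorem 5.3 (Prescribed tractable set).** *Assume that one-way functions exist. Let $E$ be any closed set of channels containing the blank and perfect channels, and let $C>0$. There are efficiently samplable distributions $P_n$ on $\Sigma^n$ with the following properties.*

*(a) One efficient denoiser satisfies $\sup_{W\in E}\mathcal E_W(D)\le n^{-C}$ for all large $n$.*

*(b) For each compact set $E'$ disjoint from $E$ there is $c>0$ such that every efficient denoiser satisfies $\inf_{W\in E'}\mathcal E_W(D)\ge cn$ for all large $n$.*

*Proof.* For each $W_0\notin E$, apply Lemma 5.2 with $C'=2C+6$. Shrink $U$ to an open set on which $\varphi>\varphi(W_0)/2$. By Propositions 3.3 and 5.1, the resulting distributions have an efficient denoiser with excess at most $n^{-2C-2}$ on $E$, while every efficient denoiser has linear excess on $U$. For large $n$, the sampler and denoiser have size at most $n^{C_2}$, where $C_2$ depends on the generator but not on $W_0$.

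Countably many of these neighbourhoods, $U_1,U_2,\dots$, cover the complement of $E$. Take independent samples from the first $J(n)$ constructions, giving the $j$-th one length $\lfloor2^{-j}n\rfloor$, and fill the remaining positions with zeros. Let $J(n)\to\infty$ slowly enough that every component has length at least $\sqrt n$ and satisfies its size and error bounds. Denoising the components separately gives (a).

By independence, the posterior of a component depends only on its own output. A denoiser for the product therefore gives one for component $j$ with no greater excess, by hardwiring the best outputs of the other components. Its excess on $U_j$ is at least $c_jn$ for some $c_j>0$. Finitely many $U_j$ cover $E'$, which proves (b). ∎

For example, $E$ may be the complement of an arbitrarily small open ball around a nontrivial channel. Efficient denoising at all channels outside the ball then coexists with linear excess inside it. At the other extreme, $E$ may be a single path.

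**Corollary 5.4 (Data suited to exactly one process).** *Assume that one-way functions exist, and fix a corruption process containing a channel that is not masking. There are efficiently samplable distributions for which one efficient denoiser has excess $o(1)$ along the process, every channel off the process forces efficient denoisers to have excess $\Omega(n)$, and every efficient adaptive-order model has relative entropy $\Omega(n)$.*

*Proof.* Take the product $P\otimes P'$ of the distributions from Theorems 4.1 and 5.3, each on half the positions, with $E$ equal to the process. The denoising claims follow as above.

An adaptive-order model factors as $Q(x,x')=Q_{x'}(x)\,Q'_x(x')$. Each factor collects the probabilities assigned in one half, and is an adaptive-order model when the other half is hardwired. Hence

$$
\mathrm{KL}(P\otimes P'\|Q)=\mathbb E\,\mathrm{KL}(P\|Q_{X'})+\mathbb E\,\mathrm{KL}(P'\|Q'_X)\ge\min_{x'}\mathrm{KL}(P\|Q_{x'})=\Omega(n). \qquad ∎
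$$

## 6 Discussion

### 6.1 Scope and relation to prior work

The closest comparisons of continuous and sequential generation are those of Ghio et al. [6] and Bhatt et al. [7]. Their evidence for an advantage of continuous noise comes from phase diagrams and experiments for particular orders. Kim et al. [8] exhibit hard masked prediction problems and show empirically that adaptive orders can avoid them. Lin et al. [16] prove limitations of efficient autoregressive models in a fixed order. To our knowledge, Theorem 4.1 is the first separation between efficient diffusion and all efficient adaptive orders, and Theorem 5.3 is the first result prescribing the set of tractable channels.

Montanari and Vu [17] study distributions that are easy to sample and hard to denoise. Gupta et al. [18] use one-way functions to construct priors with efficient scores and intractable posterior sampling. The idea of encoding a cryptographic output so that one observation exposes it while another conceals it appears in their work. Ishai et al. [19] characterize computational wiretap coding through channel degradation, using obfuscation. Their receiver must decode at one channel, whereas ours must approximate the Bayes posterior throughout a path.

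Several tools are classical. Random binning for secrecy is due to Wyner [20], secrecy against chosen coordinates to Ozarow and Wyner [21], and its analysis by doubly exponential concentration to Goldfeld, Cuff and Permuter [22]. The amplification in Appendix B follows Sahai and Vadhan [23], and the union bound behind (3.1) follows Naor [24]. The new ingredients are the use of channel signatures to order messages on shared coordinates, and the list bound that turns this order into a likelihood penalty for every adaptive model.

### 6.2 Limitations

The distributions are cryptographic constructions, and the constant $c$ is small. They show that no general conversion from diffusion to autoregression exists, but they do not predict performance on natural data. Our codes are obtained by the probabilistic method, so the upper bounds concern circuit size and say nothing about training by gradient descent.

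Theorem 4.1 treats models that choose a position before drawing its letter and never revise it. For independently randomized orders it bounds the order-averaged objective, rather than the mixture over orders. Remasking, latent orders inferred from the complete data, and auxiliary scratch tokens lie outside its scope.

### 6.3 Concluding remarks

The total information revealed during generation is fixed by the data, while the order in which it appears depends on the corruption. Every tokenwise corruption other than masking can reveal information in an order that no choice of token positions reproduces. This gives a computational advantage over all adaptive orders exactly when one-way functions exist.

## Appendix A. Construction of the Threshold Code

This appendix proves Lemma 3.2. We define a random code and show that each property holds with probability tending to one.

### A.1 The ensemble

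Choose $\varepsilon>0$ small. Constants in $O(\varepsilon^2)$ and $O(\varepsilon^{3/2})$ depend only on the data of the lemma, and we make each such term at most $\varepsilon\gamma/8$. Write $N=q^{2r}=e^{\rho k}$, where $\rho=2\log q/C_1$. We choose $C_1$ last, with $\rho\le\varepsilon\gamma/4$. Below, $c_0>0$ is a sufficiently small constant that may depend on $\varepsilon$ but not on $C_1$.

A *fresh word* is a vector of $k$ independent Bernoulli$(\varepsilon)$ bits. For each $f$ and each value of $v_f$, draw a *bin* of $M_f=\lceil e^{k\varepsilon\theta_f}\rceil$ fresh words. To encode $v$, choose a uniform word $c_f$ from the bin of $v_f$, independently for each $f$. Then draw the letters independently. Letter $i$ has law $p_f$ if $f$ is the unique index with $c_{f,i}=1$, and law $\pi$ otherwise. Property (1) follows from $C_1\ge2F$.

A fresh word has more than $\sqrt\varepsilon\,k$ ones with probability at most $(e\sqrt\varepsilon)^{\sqrt\varepsilon k}$. There are $e^{O(\varepsilon)k}$ words in total. For small $\varepsilon$, with probability $1-o(1)$ all of them are *light*, meaning that they have at most $\sqrt\varepsilon\,k$ ones.

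Let $1/\Lambda$ be the smallest entry of the $p_f$. For $\lambda\in[1/\Lambda,\Lambda]^k$, define

$$
L_c(\lambda)=\prod_{i=1}^k\frac{\lambda_i^{c_i}}{1-\varepsilon+\varepsilon\lambda_i}.
$$

For a fresh word $c$ we have $\mathbb E_cL_c(\lambda)=1$ at every $\lambda$.

We use one consequence of Bernstein's inequality. If $Z_1,\dots,Z_M$ are independent copies of a variable $Z\in[0,A]$ with $\mathbb EZ\le1$, and $A\le M$, then

$$
\mathbb P\Big(\Big|\frac1M\sum_jZ_j-\mathbb EZ\Big|>(A/M)^{1/4}\Big)\le2\exp\big(-\tfrac13\sqrt{M/A}\big). \tag{A.1}
$$

### A.2 Reading through every sufficiently informative channel

Fix $f$. Round $q\langle p_f,\ell_i\rangle$ to a value $\lambda_i$ in a fixed finite grid $\Xi\subset[1/\Lambda,\Lambda]$, changing its logarithm by at most $\varepsilon^2$. Say that a word *passes* if $L_c(\lambda)>e^{k\varepsilon(\theta_f+\gamma/2)}$. The decoder returns the bin containing a passing word, provided exactly one bin does.

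Fix $v$ and a channel with $\sigma_W(p_f)\ge\theta_f+\gamma$, and average over the random code. Given $c_{f,i}=1$, letter $i$ has law $p_f+O(\varepsilon)$. Unconditionally it has law $\pi+O(\varepsilon)$. Hence

$$
\mathbb E[c_{f,i}\log\lambda_i]=\varepsilon\sigma_W(p_f)+O(\varepsilon^2),\qquad
\mathbb E\log(1-\varepsilon+\varepsilon\lambda_i)=O(\varepsilon^2).
$$

By Hoeffding's inequality, the true word fails to pass with exponentially small probability. Words in other bins are independent of the output. By Markov's inequality, the probability that any of them passes is at most

$$
NM_f\,e^{-k\varepsilon(\theta_f+\gamma/2)}\le2e^{-k\varepsilon\gamma/4}.
$$

The mean decoding error is thus at most $e^{-c_0k}$.

It remains to treat all channels simultaneously. The error depends on $W$ only through the induced stochastic matrix $S$ from $\Sigma$ to $\Xi$. Round its entries up to multiples of $1/k$ and normalize the rows, obtaining $S'$. Then $S'=S+O(1/k)$, so the preceding estimate holds for $S'$. Moreover, $S\le(1+|\Xi|/k)S'$ entrywise. For any fixed code, the error under $S$ is therefore at most $e^{|\Xi|}$ times the error under $S'$.

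There are polynomially many matrices $S'$ and $FN^F$ pairs $(f,v)$. If $F\rho<c_0/4$, Markov's inequality shows that with probability $1-o(1)$ all the corresponding errors are at most $e^{-c_0k/2}$. Since $\eta=e^{-2\rho k}$, property (2) holds for large $C_1$.

### A.3 Hiding from channels and adaptive readers

Fix $f$, and put $A=e^{k\varepsilon(\theta_f-\gamma/2)}$ and $u=(A/M_f)^{1/4}\le e^{-k\varepsilon\gamma/8}$. The functions $L_c$ have Lipschitz constant $e^{O(k)}$ on $[1/\Lambda,\Lambda]^k$. A net of size $e^{O(k^2)}$ therefore approximates all of them to within $u/2$.

Apply (A.1) to $\min(L_c,A)$ on this net. The failure probability is doubly exponentially small. With probability $1-o(1)$, every bin for message $f$ consequently satisfies

$$
\frac1{M_f}\sum_{c\in\text{bin}}L_c(\lambda)\ge\mathbb E_c\min(L_c(\lambda),A)-2u\qquad\text{for all }\lambda. \tag{A.2}
$$

Fix light words for the other messages. Observe the string either through a channel, with one letter additionally disclosed, or through a reader. Let $\lambda_i$ be the likelihood ratio of the observation at position $i$ between $c_{f,i}=1$ and $c_{f,i}=0$. Set $\lambda_i=1$ at unread positions. These ratios lie in $[1/\Lambda,\Lambda]$.

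Let $\nu$ be the law of the observation when $c_f$ is fresh. Its law for a fixed word $c$ has density $L_c(\lambda)$ with respect to $\nu$. This also holds for an adaptive reader, because the probability of a transcript is the product of the probabilities of its letters. By (A.2), the observation law generated by any bin is within

$$
2u+\mathbb E_\nu\mathbb E_c(L_c-A)_+\le2u+\mathbb P_{\rm fresh}(L_{c_f}>A) \tag{A.3}
$$

of $\nu$ in total variation. In the last probability, the observation is generated from the fresh word $c_f$.

With a fresh word, different positions are independent. Each observed position adds a bounded increment to $\log L_{c_f}$. Its conditional mean is the mutual information between $c_{f,i}$ and that observation. This is at most $\varepsilon$ times the relative entropy between the observation laws for $c_{f,i}=1$ and $c_{f,i}=0$.

At positions where all other words vanish, the bound is $\varepsilon\sigma_W(p_f)$ for a channel and $\varepsilon\,\mathrm{KL}(p_f\|\pi)$ for a reader. The other positions number at most $F\sqrt\varepsilon\,k$, and each contributes at most $\varepsilon\log\Lambda$. Under the hypothesis of (3), or of (4) with $f=1$, the conditional means thus sum to at most

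$$
k\varepsilon(\theta_f-\gamma)+O(\varepsilon^{3/2})k+O(1).
$$

Azuma's inequality bounds (A.3) by $e^{-c_0k}$. Any two bins therefore give observation laws within $2e^{-c_0k}\le\eta$. Averaging over the other words proves (3) and (4).

### A.4 Lists for adaptive readers

Assume the hypotheses of (4). First replace $c_1$ by a fresh word. By Section A.3, this changes the transcript law by at most $e^{-c_0k}$ for every light $c_2$. Given $c_2$, the letters are now independent, with law

$$
\nu_1=(1-\varepsilon)p_2+\varepsilon\pi\ \text{ if }c_{2,i}=1,\qquad
\nu_0=(1-\varepsilon)\pi+\varepsilon p_1\ \text{ if }c_{2,i}=0 .
$$

Put $\bar\nu=\varepsilon\nu_1+(1-\varepsilon)\nu_0$. For a partial assignment $t$, define

$$
L'_c(t)=\prod_{i\text{ assigned}}\frac{\nu_{c_i}(t_i)}{\bar\nu(t_i)} .
$$

Again $\mathbb E_cL'_c(t)=1$.

Let $A=M_2N^{7/8}$. Apply (A.1), over all $M_2N$ words for the second message, to the two variables

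$$
A\,\mathbf 1\{L'_c(t)>A\}\qquad\text{and}\qquad L'_c(t)\,\mathbf 1\{L'_c(t)\le A\}.
$$

There are $(q+1)^k$ partial assignments. With probability $1-o(1)$, both empirical means are within $N^{-1/32}$ of their expectations for every $t$.

The list for $t$ consists of the messages whose bins contain a word with $L'_c(t)>A$. By the first estimate, its size is at most $2N^{1/8}=2q^{r/4}\le q^{r/2}$.

A uniform message selects a uniform word among all $M_2N$. For any reader, the probability that the message misses its list is therefore at most

$$
\sum_t\bar\nu(t)\,\frac1{M_2N}\sum_cL'_c(t)\,\mathbf 1\{L'_c(t)\le A\}
\le N^{-1/32}+\mathbb P_{\rm fresh}(L'_{c_2}\le A).
$$

Here $t$ ranges over the reader's transcripts, and $\bar\nu(t)$ is the product of $\bar\nu$ over the letters read.

With both words fresh, the pairs $(c_{2,i},X_i)$ are independent and identically distributed. Whichever positions the reader selects, $\log L'_{c_2}$ is a sum of $k_0$ independent bounded terms, each with mean $\varepsilon\,\mathrm{KL}(p_2\|\pi)+O(\varepsilon^2)$. Its mean is at least $k\varepsilon(\theta_2+3\gamma/4)$, whereas $\log A\le k\varepsilon(\theta_2+\gamma/4)+1$. Hoeffding's inequality proves (5). ∎

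## Appendix B. Isolating a Channel

This appendix proves Lemma 5.2. We first choose the thresholds, and then reduce the error without increasing the exponent of the circuit size.

### B.1 Choice of thresholds

By Lemma 3.1, continuity and compactness of $E$, there are finitely many rational interior points $p_j$ and $\gamma>0$ such that, with $s_j=\sigma_{W_0}(p_j)$,

$$
\max_j|\sigma_W(p_j)-s_j|\ge3\gamma\qquad(W\in E).
$$

For every $j$, introduce a *key message* with bias $p_j$ and threshold $s_j+2\gamma$. For every $j$ with $s_j\ge3\gamma$, also introduce a *pad message* with bias $p_j$ and threshold $s_j-2\gamma$. There is at least one pad message, because the blank channel belongs to $E$ and has zero signature.

Apply Lemma 3.2 with $r=\lfloor\log_qn/C_1\rfloor$. Then $q^k\le n$, $q^{4r}\le n$ and $\eta_0:=F\eta=n^{-\Omega(1)}$. Encode $a\in\Sigma^{2r}$ by copying it into every key message. Encode $b$ by choosing the pad messages uniformly subject to their sum being $b$.

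A channel in $E$ has either $\sigma_W(p_j)\ge s_j+3\gamma$ or $\sigma_W(p_j)\le s_j-3\gamma$ for some $j$. In the first case it reads a key message, and hence $a$. In the second it hides a pad message. It then hides $b$, since the sharings of two values can be coupled to differ only in that message.

Let $U=\{W:\max_j|\sigma_W(p_j)-s_j|<\gamma\}$. A channel in $U$ reads all pad messages and hides all key messages. A union bound shows that it reads $b$. Changing the key messages one at a time shows that it hides $a$. All these errors are at most $\eta_0$.

### B.2 Error reduction

Take a $g\times g$ array of these codes, where $g$ is a constant. Each row encodes an independent uniform additive sharing of $(a,b)$ into $g$ shares.

If the original code allows one of the two messages to be read, each row recovers it with error at most $g\eta_0$. A majority vote over rows has error at most $2^g(g\eta_0)^{g/2}$.

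Suppose instead that a message, say $b$, is hidden. Condition on the shares of $a$, and include the disclosed letter in the output of the code that contains it. Within one row, write the output law of code $t$ as $\bar\mu_t+\delta_t(b_t)$, where $\bar\mu_t$ is its average over the share $b_t$. The signed measure $\delta_t(b_t)$ averages to zero and has $L^1$ norm at most $2\eta_0$. Any $g-1$ shares are independent and uniform, so all mixed terms in the product vanish. The law of the row is

$$
\bigotimes_t\bar\mu_t+\mathbb E\bigotimes_t\delta_t(b_t).
$$

Changing $b$ thus changes a row by at most $(2\eta_0)^g$ in total variation, and the whole array by at most $g(2\eta_0)^g$. A sufficiently large constant $g$ makes both the reading and hiding errors at most $n^{-C'}$.

The array has length $\Theta(\log n)$, and its probabilities are at least $n^{-O(1)}$. Its likelihood is computed from tables of at most $n^2$ entries, by a constant number of convolutions on a group of size $q^{4r}\le n$. Sampling uses the same tables. The exponents in the resulting circuit bounds do not depend on $g$, $E$ or $W_0$. ∎
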